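\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{Polynomial-time computation of the steady state of the discrete-time $GI^X/Geo^Y/1$ queue with a fixed number of batch sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} The known solution of the discrete-time $GI^X/Geo^Y/1$ queue uses $b$ characteristic roots, where $b$ is the largest arriving batch. Its cost is therefore exponential in the number of digits of $b$. We show that this cost can be avoided when the number of distinct arrival and service batch sizes is fixed. For rational data and an inter-arrival law of finite support, the steady-state probabilities and means at pre-arrival and arbitrary epochs can then be computed with absolute error $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$, the longest inter-arrival time and the bit length of the data. This holds uniformly over traffic intensities $\rho<1$. The result extends to finite buffers and to Markov-modulated input and capacity, with a polynomial dependence on the mean time taken to reach a reference phase. It also covers the gambler's ruin problem with a fixed number of payoffs. If the number of batch sizes is unrestricted, the problem is \#P-hard.

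\section{Introduction}

Queues with batch renewal input and a memoryless server of random capacity are among the few bulk queues with an explicit solution. Dukhovny \cite{Du} and Economou and Fakinos \cite{EF} treated continuous-time models of this kind. For the discrete-time queue under the early arrival system (EAS), Gupta, Barbhuiya and Maity \cite{GBM} wrote the pre-arrival distribution as
\[
p_n^-=\frac1\lambda\sum_{i=1}^b c_i r_i^n .
\]
Here $b$ is the largest arriving batch, and the $r_i$ are the roots of a characteristic equation inside the unit circle. Katriel's formula for ruin probabilities \cite{Ka} has the same form. Such formulas are meant for computation, but they have $b$ terms, whereas $b$ is specified by about $\log b$ digits. A source that emits packets of three lengths, measured in bits, has three batch sizes and may have thousands of roots.

Matrix-analytic methods have the same limitation. Logarithmic reduction \cite{LR} and cyclic reduction \cite{BM} cope well with heavy traffic. Building on \cite{EWY}, Stewart, Etessami and Yannakakis \cite{SEY} proved that the first-passage probabilities of a quasi-birth-death process can be approximated in polynomial time. However, writing a batch queue as such a process takes a number of phases proportional to the largest batch. When there are few sizes, one can instead count the batches of each size. This removes the dependence on $b$, but a direct recursion must then run for the relaxation time of the queue, which can be exponential in the input length when $\rho$ is close to $1$. We know of no earlier algorithm that avoids both costs.

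This paper makes three contributions.
(\emph{i}) For a fixed number of distinct batch sizes, we approximate the steady state deterministically, in time polynomial in the bit length of the data, the number of digits required and the longest inter-arrival time. No root is computed.
(\emph{ii}) We prove this for a wider class of queues, with finite or infinite buffer and with Markov modulation. There the longest inter-arrival time is replaced by the mean time to reach a reference phase. The underlying result concerns the Green function of a killed random walk, and it also gives ruin probabilities.
(\emph{iii}) We show that the problem is \#P-hard when the number of sizes is unrestricted.

The degree of the polynomial grows with the number of sizes, as in the algorithms of Lenstra \cite{Le} and Barvinok \cite{Ba} for lattice points in fixed dimension. We use Lenstra's algorithm as a subroutine. The doubling of time scales comes from \cite{LR,BM}. Adding an averaging term to an operator to localize its inverse is a device of block-spin renormalization \cite{Bal}. Compression of Green functions is familiar from \cite{BH}, and reuse of repeated local patterns from \cite{Go}. Two further ingredients make these ideas work here. One is an estimate that holds for arbitrary killing and arbitrarily small transition probabilities (Lemma \ref{l1}). The other is that, at each scale, one neighbourhood of each barrier contains all the local patterns that the walk can meet (Lemma \ref{l5}).

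Section \ref{s2} describes the model and states the results. Section \ref{s3} develops the algorithm. Sections \ref{s4} and \ref{s5} treat special cases and continuous time. Section \ref{s6} proves the hardness result, and Section \ref{s7} concludes.

\section{Model description}\label{s2}

Let $Q_t$ be the queue length just before the potential arrival in slot $t$. A batch of $X_t\ge0$ customers arrives, and those who do not fit into a buffer of size $N\in\{1,2,\dots,\infty\}$ are lost. Up to $Y_t\ge0$ customers then leave in the same slot. Thus
\begin{equation}\label{queue}
Q_{t+1}=\bigl(\min(Q_t+X_t,N)-Y_t\bigr)^+ .
\end{equation}
The governing equations of \cite{GBM} describe the case in which $N=\infty$, the arrivals form a batch renewal process, and the $Y_t$ are i.i.d., independent of the arrivals and nonzero with probability $\mu\in(0,1)$.

More generally, we let the input and the capacity be driven by a finite irreducible Markov chain of \emph{phases}. For each phase we are given a list of triples (batch size, capacity, next phase) with positive rational probabilities. A \emph{cycle} is the stretch between two successive visits to phase $0$. Let the integer $\tau$ bound the mean time to the next visit to phase $0$, from every phase. The traffic intensity $\rho$ is the ratio of the stationary means of $X_t$ and $Y_t$. We assume that
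\begin{itemize}
\item some listed batch size is positive, and the net input $\sum(X_t-Y_t)$ over a cycle is not almost surely zero;
\item $\rho<1$ if $N=\infty$.
\end{itemize}
We write $p_n$ for the long-run fraction of slots with $Q_t=n$, and $p_n^-$ for the long-run fraction of nonempty batches that find $n$ customers. The corresponding means are $L$ and $L^-$.

The queue has \emph{rank} $k$ if all batch sizes and capacities are presented as
\[
w\cdot v,\qquad v\in\{0,1,\dots,T\}^k,
\]
for one given vector $w\in\Z^k$. A queue with $k$ distinct nonzero sizes has rank $k$ with $T=1$. All numbers are written in binary, and running time means bit operations.

\begin{theorem}\label{t1}
Fix $k$. There is a deterministic algorithm that takes a queue of rank $k$ satisfying the above assumptions, an integer $n\ge0$ and a rational $\varepsilon\in(0,1)$, and computes
\[
p_n,\qquad p_n^-,\qquad \sum_{i\ge n}p_i,\qquad \sum_{i\ge n}p_i^-,\qquad L,\qquad L^-
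\]
and the fraction of customers lost, each with absolute error at most $\varepsilon$. Its running time is polynomial in the bit length of the input, $\log(1/\varepsilon)$, $T$ and $\tau$.
\end{theorem}

In particular, the time is polylogarithmic in the batch sizes, in $n$ and in $N$, and it has no separate dependence on $1-\rho$.

\begin{theorem}\label{t2}
If the number of distinct batch sizes is unrestricted, then computing $p_n$ with absolute error $\varepsilon$, where $n$ and $\varepsilon$ are given in binary, is \#P-hard. This holds for stable $GI^X/Geo^Y/1$ queues with one batch per slot, $\mu=1/2$ and a constant serving capacity.
\end{theorem}

\section{Analysis of the model}\label{s3}

We first solve a problem for killed random walks. A function on $\Z$ \emph{changes at} $c$ if its values at $c-1$ and $c$ differ. Suppose that we are given $w\in\Z^k$, a rational probability law $\nu$ on $\{-T,\dots,T\}^k$, a rational $\delta\in(0,1)$, and rational functions $K(x,v)$ and $g(x)$ of $x\in\Z$ with
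\begin{equation}\label{dom}
0\le K(x,v)\le(1-\delta)\nu(v).
\end{equation}
Both $K$ and $g$ are step functions of $x$ that change only at the points of a listed finite set $\cC$. Put
\[
Kg(x)=\sum_vK(x,v)\,g(x+w\cdot v),\qquad Gg=\sum_{n\ge0}K^ng .
\]

\begin{theorem}\label{t3}
Fix $k$. Given these data and $x_0\in\Z$, the number $Gg(x_0)$ can be computed deterministically with absolute error $\varepsilon$ in time polynomial in the bit length of the input, $\log(1/\varepsilon)$ and $T$.
\end{theorem}

The proof records the vector $m$ of jump counts instead of the displacement $w\cdot m$, and doubles the time scale $O(\log(1/\delta))$ times. At each scale we store a smoothed Green function. Smoothness in $m$ allows it to be stored on a coarse grid. Its dependence on $x$ is irregular, but every state can be exchanged for one whose count vector relative to a barrier is short.

\medskip
\noindent\textbf{Example:} Let $w=(5,-3)$, with one barrier at $0$. A quantity that only inspects the states $x+w\cdot v$ with $v\in\{-1,0,1\}^2$ can change only at $0,\pm2,\pm3,\pm5,\pm8$. Its value at $x=4$ therefore equals its value at $3=w\cdot(0,-1)$. For a window of exponential size these points cannot be listed, but the nearest one can be found by integer programming.

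\subsection{Counting the jumps}

All constants in $O(\cdot)$ depend only on $k$, and we may suppose $T\ge2$. We begin with a change of coordinates. Let $v_0$ be a most probable point of $\nu$. Successively, let $v_l$ be a most probable point of the support outside the affine span of $v_0,\dots,v_{l-1}$, and put $\nu_l=\nu(v_l)$. At most $k$ points $v_1,v_2,\dots$ are chosen, and we rename their number $k$. By Cramer's rule, each point of the support has the form
\[
v=v_0+d^{-1}\sum_{l=1}^k\xi_l(v_l-v_0),
\]
where the common denominator $d\ge1$ and the $\xi_l$ are integers of size $T^{O(1)}$. If $\xi_l\ne0$, then $v$ lies outside the affine span of $v_0,\dots,v_{l-1}$, so $\nu(v)\le\nu_l$.

Replace $v$ by $\xi=(1,\xi_1,\dots,\xi_k)$, and $w$ by $(d\,w\cdot v_0,\,w\cdot(v_1-v_0),\dots,w\cdot(v_k-v_0))$. Replace the state $x$ by $dx$, extending $K$ and $g$ as step functions. Every jump is multiplied by $d$, so the answer is unchanged. The support has $T^{O(1)}$ points. After enlarging $T$ polynomially, the random step $\xi\in\Z^{k+1}$ therefore satisfies, for $1\le l\le k$,
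\begin{equation}\label{norm}
\begin{gathered}
\xi_0=1,\qquad |\xi_l|\le T,\qquad d\le T,\qquad \E\xi_l^2\le T\nu_l,\\
\Prob(\xi=e_0+de_l)=\nu_l>0,\qquad \Prob(\xi=e_0)\ge\max(1/T,\nu_1,\dots,\nu_k).
\end{gathered}
\end{equation}
Here $e_0,\dots,e_k$ are the unit vectors. We write $\bar\xi=\E\xi$ and $\phi(\theta)=1-\E e^{\ii\theta\cdot\xi}$. We also scale $g$ so that $|g|\le1$, and add $x_0$ and $x_0+1$ to $\cC$.

Let $\Sigma$ be the sum of $T$, the bit length and $\lceil\log_2(1/\varepsilon)\rceil$. Put $J=\lceil\log_2(1/\delta)\rceil\le\Sigma$. The working precision is $q=C\Sigma^3$, with $C$ a sufficiently large integer depending on $k$. In particular, $q\ge T$ and $q\ge J$.

A \emph{kernel} is a function $M(x,m)$ on $\Z\times\Z^{k+1}$. For each $x$ it defines a matrix
\[
M_x(m,m')=M(x+w\cdot m,\;m'-m).
\]
Kernels are multiplied by the rule $(MM')_x=M_xM'_x$. Let $\|M\|$ be the supremum over $x$ of the norm of $M_x$ on $\ell^2(\Z^{k+1})$. A function $\alpha$ on $\Z$ is identified with the kernel $\alpha(x)\mathbf 1\{m=0\}$. A kernel independent of $x$ is a convolution, and its norm is at most the sum of the absolute values of its coefficients.

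Let $P$ be the convolution kernel $\Prob(\xi=m)$, and put
\[
D=I-P,\qquad \Delta=I-K .
\]
The Fourier multiplier of $D$ is $\phi$. By (\ref{dom}), $0\le K\le P$ entrywise and $\|K\|\le1-\delta$.

\subsection{The doubling recursion}

At \emph{level} $j=0,1,\dots,J$ we set $\sigma=2^j$, $s=2^{12}\sigma$ and
\[
\Gamma=\Gamma_j=(I-D^*D/4)^{\sigma^2},\qquad R=(I+s\Delta)^{-1}=\frac1{1+s}\sum_{n\ge0}\Bigl(\frac{s}{1+s}\Bigr)^nK^n .
\]
Then $\Gamma_{j+1}=\Gamma_j^4$ and $\|R\|\le1/(1+s\delta)\le1$. The kernel $\Gamma$ is a symmetric convolution with multiplier
\[
\gamma(\theta)=\bigl(1-|\phi(\theta)|^2/4\bigr)^{\sigma^2}\in[0,1].
\]
Its coefficients sum to $1$, and at most $(4T\sigma^2+1)^{k+1}$ of them are nonzero.

\begin{lemma}\label{l1}
$\|(I-\Gamma)R\|\le1/20$.
\end{lemma}

\begin{proof}
Fix $x$ and suppress it. Put $R'=(I+\sigma\Delta)^{-1}$ and $\Pi=(I+\sigma D)^{-1}$. Both are contractions, and their series show that $0\le R'\le\Pi$ entrywise. Let $f=Rf_0$ with $\|f_0\|=1$. Then $\|f\|\le1$ and $\|\Delta f\|=\|f_0-f\|/s\le2/s$. Hence
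\[
\|f-R'f\|=\|\sigma R'\Delta f\|\le2^{-11}.
\]
Since $\Pi-R'$ and $R'$ are both nonnegative,
\[
\|(\Pi-R')f\|^2+\|R'f\|^2\le\bigl\|(\Pi-R')|f|\bigr\|^2+\bigl\|R'|f|\bigr\|^2\le\bigl\|\Pi|f|\bigr\|^2\le\|f\|^2 .
\]
So $\|(\Pi-R')f\|^2\le2\|f-R'f\|\le2^{-10}$, and $\|(I-\Pi)f\|\le2^{-5}+2^{-11}$.

With $\zeta=\sigma|\phi(\theta)|$, the multipliers of $I-\Gamma$ and $I-\Pi$ satisfy
\[
1-\gamma\le\min(1,\zeta^2/4)\le\frac32\,\frac{\zeta}{1+\zeta}\le\frac32\Bigl|\frac{\sigma\phi}{1+\sigma\phi}\Bigr| .
\]
Plancherel's theorem gives $\|(I-\Gamma)f\|\le\frac32(2^{-5}+2^{-11})<1/20$.
\end{proof}

It follows that $\|(I-\Gamma^r)R\|\le r/20$ for every integer $r\ge1$. We may therefore define
\begin{equation}\label{H}
H=H_j=(s\Delta+\Gamma^2)^{-1}=R\sum_{n\ge0}\bigl((I-\Gamma^2)R\bigr)^n .
\end{equation}
This series gives $\|H\|\le\frac{10}9\|R\|$ and $\|(I-\Gamma^6)H\|\le1/3$. The algorithm keeps track of $\Gamma$ and of the four kernels
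\[
F^{\alpha\beta}=\Gamma\alpha H\beta\Gamma,\qquad \alpha\in\{1,\mathbf 1_{\{x_0\}}\},\quad\beta\in\{1,g\}.
\]
We abbreviate $F^{11}$ to $F$.

\begin{lemma}\label{l2}
At a level $j<J$, let $W=I-\frac12\Gamma^6$. Then $\|WF\|\le3/4$, and the kernels at the next level are
\begin{equation}\label{rec}
F^{\alpha\beta}_{j+1}=\frac12\,\Gamma^3\Bigl[F^{\alpha\beta}+F^{\alpha1}\sum_{n\ge0}(WF)^nWF^{1\beta}\Bigr]\Gamma^3 .
\end{equation}
At level $J$, let $W=I$. Then again $\|WF\|\le3/4$, and the expression in square brackets equals $\Gamma\alpha(s\Delta)^{-1}\beta\Gamma$.
\end{lemma}

\begin{proof}
In the first case, $W=\frac12I+\frac12(I-\Gamma^6)$ gives $\|WF\|\le\frac59+\frac16<\frac34$. In the second, $s\delta\ge2^{12}$ gives $\|F\|\le\frac{10}9\|R\|<\frac34$. In both cases, multiplying out verifies that
\[
(H^{-1}-\Gamma W\Gamma)^{-1}=H+H\Gamma\sum_{n\ge0}(WF)^nW\Gamma H .
\]
The left side is $(s\Delta+\frac12\Gamma^8)^{-1}=2H_{j+1}$ in the first case and $(s\Delta)^{-1}$ in the second. Multiply by $\Gamma\alpha$ on the left and $\beta\Gamma$ on the right, and use $\Gamma_{j+1}=\Gamma^4$.
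\end{proof}

\subsection{Locality and interpolation}

Fix a level $j$. Put $u_l=\lceil\sqrt{\sigma\nu_l}\,\rceil$ and define
\[
|m|_j=\max\Bigl\{\frac{|m_0|}{\sigma},\ \max_{1\le l\le k}\frac{|m_l-m_0\bar\xi_l|}{u_l}\Bigr\},\qquad \cB(r)=\{m\in\Z^{k+1}:|m|_j\le r\}.
\]
For $r\ge1$, the set $\cB(r)$ has at most $(3r\sigma)^{k+1}$ points. Call a kernel \emph{$r$-local} if it vanishes for $m\notin\cB(r)$ and, as a function of $x$, changes only at points of $\cC+w\cdot\cB(r)$. The product of an $r$-local and an $r'$-local kernel is $(r+r')$-local.

\begin{lemma}\label{l3}
Each of $R$ and $\Gamma$ is within $O(2^{-q})$ in norm of a $q^4$-local kernel.
\end{lemma}

\begin{proof}
Let $y$ range over the linear forms
\[
y\cdot m=\pm\frac{m_0}{q^2\sigma},\qquad y\cdot m=\pm\frac{m_l-m_0\bar\xi_l}{q^2u_l}\quad(1\le l\le k).
\]
Their maximum is $|m|_j/q^2$. By (\ref{norm}), each satisfies
\[
|y\cdot\xi|\le1,\qquad|\E\,y\cdot\xi|\le\frac1{q^2\sigma},\qquad\E(y\cdot\xi)^2\le\frac1{q^2\sigma}.
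\]
Hence $\E e^{y\cdot\xi}\le1+2/(q^2\sigma)$. By the maximal inequality for the exponential martingale, the walk with steps $\xi$ leaves $\cB(q^4)$ within $q^2\sigma$ steps with probability $O(e^{-q^2})$.

Expand $R$ as a sum over paths, and keep the paths of at most $q^2\sigma$ steps that stay in $\cB(q^4)$. The resulting kernel is $q^4$-local. The discarded part is nonnegative and is dominated entrywise by a convolution of mass at most
\[
\bigl(s/(1+s)\bigr)^{q^2\sigma}+O(e^{-q^2})=O(2^{-q}).
\]

For $\Gamma$, write $\phi=\phi(\theta)$ with $\theta$ real. We have $\E|e^{\ii\theta\cdot\xi}-1|^2\le2|\phi|$ and $\E(e^{y\cdot\xi}-1)^2\le4/\sigma$. By Cauchy--Schwarz,
\[
|\phi(\theta-\ii y)-\phi|\le\frac2\sigma+2\sqrt{\frac{2|\phi|}{\sigma}}\le\frac{|\phi|}4+\frac{10}\sigma .
\]
The same bound holds for $|\phi(-\theta+\ii y)-\bar\phi|$. Therefore
\[
\bigl|\phi(\theta-\ii y)\phi(-\theta+\ii y)-|\phi|^2\bigr|\le\Bigl(\frac{5|\phi|}4+\frac{10}\sigma\Bigr)^2-|\phi|^2\le|\phi|^2+O(\sigma^{-2}).
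\]
The trigonometric polynomial $\gamma(\theta)=(1-\phi(\theta)\phi(-\theta)/4)^{\sigma^2}$ thus satisfies
\[
|\gamma(\theta-\ii y)|\le\bigl(1+O(\sigma^{-2})\bigr)^{\sigma^2}=O(1).
\]
Taking Fourier coefficients gives $|\Gamma(m)|=O(e^{-|m|_j/q^2})$. The support of $\Gamma$ has $2^{O(q)}$ points, so its absolute mass outside $\cB(q^4)$ is $2^{O(q)}e^{-q^2}=O(2^{-q})$.
\end{proof}

Call a kernel $M$ \emph{admissible} at level $j$ if
\begin{itemize}
\item it is within $O(2^{-q})$ in norm of a $q^7$-local kernel, and
\item $M=\Gamma M'=M''\Gamma$ for some kernels $M'$ and $M''$ of norm $O(1)$.
\end{itemize}
Let $n_0$ be the power of $2$ in $[3q,6q)$. Then
\begin{equation}\label{adm}
\Gamma,\qquad F^{\alpha\beta},\qquad (WF)^n,\qquad\sum_{i<n}(WF)^iWF^{1\beta}\qquad(1\le n\le n_0)
\end{equation}
are admissible. So are the fixed sums and products of these kernels that occur in (\ref{rec}).

To see this, truncate (\ref{H}) after $q$ terms and replace $R$ and $\Gamma$ by their local approximations. The series converges geometrically, so the error is $O(2^{-q})$, and the result is $O(q^5)$-local. Since $\|WF\|\le3/4$, the same substitution in (\ref{adm}) gives error $O(2^{-q})$ and radius $O(q^6)$. The required factors $\Gamma$ come from the definition of $F^{\alpha\beta}$, because $W$ commutes with $\Gamma$. All constants are independent of $j$.

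Next we construct the grid. Let $\Omega=\{\theta:|\phi(\theta)|\le q/\sigma\}$. Note that $0\in\Omega$, and that $\gamma\le e^{-q^2/4}\le2^{-q}$ outside $\Omega$.

\begin{lemma}\label{l4}
There are a set $\cG\subset\Z^{k+1}$, an integer $h\le\sigma^{k+1}$ and a linear operator $\cI$ on functions on $\Z^{k+1}$ with the following properties.
\begin{enumerate}
\item[(a)] The set $\cG\cap\cB(q^8)$ has $q^{O(1)}$ points. Each value $\cI f(m)$ is a combination of $q^{O(1)}$ values of $f$ on $\cG\cap(m+\cB(q^4))$, with rational weights of size $q^{O(1)}$. These points and weights can be listed in polynomial time.
\item[(b)] If $f$ has finite support, then $\sum_m\cI f(m)=h\sum_{m\in\cG}f(m)$.
\item[(c)] If $f(m)=e^{\ii\theta\cdot m}$ with $\theta\in\Omega+\Omega$, then $\sup|\cI f-f|=O(2^{-q})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
h_0=\max(1,\lfloor\sigma/q^5\rfloor),\qquad h_l=\max(1,\lfloor\sqrt{\sigma\nu_l}/q\rfloor)\quad(1\le l\le k).
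\]
Call an index $l$ \emph{active} if $h_l\ge2$. Define
\[
z_0=h_0e_0+\sum_{l\ge1\text{ active}}\lfloor h_0\bar\xi_l\rfloor e_l,\qquad z_l=h_le_l\quad(1\le l\le k).
\]
These vectors span a lattice $\Lambda$ of index $h=h_0\cdots h_k$. Let $\cG=\{0,\dots,d-1\}^{k+1}+d\Lambda$.

Each $m\in\Z^{k+1}$ is uniquely of the form $r+d\sum_lt_lz_l$, with $r\in\{0,\dots,d-1\}^{k+1}$ and $\sum_lt_lz_l\in\Z^{k+1}$. The coordinate $t_l$ is an integer whenever $l$ is inactive. Define $\cI f(m)$ by keeping $r$ fixed and applying Lagrange interpolation in each $t_l$, at the $2q$ nodes $\lfloor t_l\rfloor-q+1,\dots,\lfloor t_l\rfloor+q$. Each one-dimensional weight is at most $(q!)^2/(q!\,(q-1)!)=q$ in absolute value.

If $l\ge1$ is inactive, then $\sigma\nu_l<4q^2$. As $\xi_l$ is an integer, (\ref{norm}) gives
\begin{equation}\label{inact}
|\bar\xi_l|\le\E\xi_l^2\le4q^3/\sigma .
\end{equation}
Together with $|\bar\xi_l|\le q$, this shows that $|z_l|_j\le q$ for $0\le l\le k$. So the nodes lie within distance $(k+1)q^3$ of $m$. The count in (a) follows from $d\le q$, $\sigma/h_0\le2q^5$ and $u_l/h_l\le2q$.

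The weights sum to $1$ and depend only on the fractional parts of the $t_l$. Each residue class modulo $d\Z^{k+1}$ consists of $h$ cosets of $d\Lambda$. This proves (b).

For (c), first take $\theta\in\Omega$ and put $\eta=q/\sigma$. Choose $\psi\in[-\pi,\pi]^{k+1}$ with $\psi\equiv d\theta\pmod{2\pi}$. Apply $\E|1-e^{\ii\theta\cdot\xi}|^2\le2\eta$ to the atoms listed in (\ref{norm}). This gives $|1-e^{\ii\theta_0}|^2\le2T\eta$ and $\nu_l|1-e^{\ii d\theta_l}|^2\le4\eta$. Hence
\[
\psi_0^2=O(T^3\eta),\qquad\nu_l\psi_l^2\le\pi^2\eta,\qquad\E(\psi\cdot\xi)^2=O(T^3\eta).
\]
For $|z|=1$ we have $|1-z^d-d(1-z)|\le\binom d2|1-z|^2$, and so $|\phi(\psi)|=|\phi(d\theta)|\le d^2\eta$. Consequently
\[
|\psi\cdot\bar\xi|\le|\phi(\psi)|+\tfrac12\E(\psi\cdot\xi)^2=O(q^4/\sigma).
\]
For active $l\ge1$ we obtain $|\psi\cdot z_l|\le\pi/\sqrt q$. If $0$ is active, (\ref{inact}) also gives
\[
|\psi\cdot z_0|\le h_0|\psi\cdot\bar\xi|+\sum_{l\ge1\text{ active}}|\psi_l|+\pi\sum_{l\ge1\text{ inactive}}h_0|\bar\xi_l|=O(q^{-1/2}).
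\]

Now let $\theta\in\Omega+\Omega$. Adding the two corresponding vectors $\psi$, we get
\[
e^{\ii\theta\cdot m}=e^{\ii\theta\cdot r}\prod_le^{\ii\omega_lt_l},\qquad\text{with $|\omega_l|\le1$ for all active $l$.}
\]
Interpolation is exact in the inactive coordinates. In each active coordinate its remainder is at most $(q!)^2/(2q)!\le2^{-q}$. This proves (c).
\end{proof}

\subsection{The algorithm}

An \emph{$\epsilon$-table} of a kernel $M$ at level $j$ lists, each with error at most $\epsilon$, the numbers
\[
M_c(m,m'),\qquad c\in\cC\cup(\cC-1),\quad m,m'\in\cG\cap\cB(q^8).
\]
It has polynomial size. We always take $2^{-q}\le\epsilon\le1$ and round entries to multiples of $2^{-q}$.

Lenstra's theorem \cite{Le} states that, for a fixed number of variables, an integer point of a rational polytope can be found, or shown not to exist, in polynomial time. By bisection, a linear function can be optimized over these points in polynomial time.

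\begin{lemma}\label{l5}
Given $\epsilon$-tables of admissible kernels $M$ and $M'$, and any $x$ and $m$, one can compute in polynomial time
\begin{enumerate}
\item[(a)] $M(x,m)$, with error $q^{O(1)}\epsilon$;
\item[(b)] $(MM')(x,m)$ and $\sum_{m'\in\cB(q^7)}M(x,m')$, with error $\sigma^{k+1}q^{O(1)}\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every row and column of every matrix $M_x$ has the form $\Gamma f$ with $\|f\|=O(1)$. By Fourier inversion, it is uniformly within $O(2^{-q})$ of an integral of characters $e^{\ii\theta\cdot m}$, $\theta\in\Omega$, against a complex measure of total variation $O(1)$. The same holds for $M'$. By Lemma \ref{l4}, $\cI$ therefore reproduces such a row or column, and also the pointwise product of two of them, with uniform error $q^{O(1)}2^{-q}$.

(a) If $m\notin\cB(q^7)$, return $0$. Otherwise use Lenstra's algorithm, once for each $c\in\cC$, to find the largest number $x^*\le x$ of the form
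\[
x^*=c+w\cdot v,\qquad c\in\cC,\quad v\in\cB(q^7).
\]
If there is none, find the least number of this form and subtract $1$ from it and from $c$. In either case, every $q^7$-local kernel takes the same values at $x$ and at $x^*$. Thus
\[
M(x,m)=M(x^*,m)+O(2^{-q})=M_c(v,v+m)+O(2^{-q}).
\]
Apply $\cI$ to both arguments of $M_c$. All the nodes lie in $\cB(2q^7+q^4)\subset\cB(q^8)$, so the values needed are in the table.

(b) We have $(MM')(x,m)=\sum_{m'}f(m')$, where $f(m')=M_x(0,m')M'_x(m',m)$. Let $f_0$ be $f$ multiplied by the indicator of $\cB(q^7)$. Locality and Cauchy--Schwarz give $\sum|f-f_0|=O(2^{-q})$. Hence $\sup|f_0-\cI f_0|\le q^{O(1)}2^{-q}$. Both $f_0$ and $\cI f_0$ vanish outside $\cB(2q^7)$, which has at most $\sigma^{k+1}q^{O(1)}$ points. By Lemma \ref{l4}(b),
\[
\Bigl|\sum_{m'}f(m')-h\sum_{m'\in\cG\cap\cB(q^7)}f(m')\Bigr|\le\sigma^{k+1}q^{O(1)}2^{-q}.
\]
The last sum has $q^{O(1)}$ terms, and each is evaluated by (a). The row sum is treated in the same way, with $f(m')=M(x,m')$ and $\sup|f-f_0|=O(2^{-q})$.
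\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
At level $0$, truncate the series for $R$ and $H$ after $O(q)$ terms. The resulting approximations to the $F^{\alpha\beta}$ have range $O(Tq^2)$ and error $O(2^{-q})$. Any one of their rows can be computed exactly by successive multiplication in polynomial time. This gives $O(2^{-q})$-tables of $\Gamma$ and the $F^{\alpha\beta}$.

Suppose that we have these tables at level $j$. Truncating the series in (\ref{rec}) after $n_0$ terms costs $O(2^{-q})$. With $Z=WF$, the truncated series is
\[
\prod_{i<\log_2n_0}\bigl(I+Z^{2^i}\bigr)\,WF^{1\beta}.
\]
We compute it by repeatedly squaring $Z$ and making the updates $U\leftarrow U+Z^{2^i}U$, starting from $U=WF^{1\beta}$. Multiplication by $W$ is done through $WM=M-\frac12\Gamma^6M$ when $j<J$. Thus (\ref{rec}) and $\Gamma^4$ require $O(\log q)$ sums and products, all of admissible kernels by (\ref{adm}).

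After each operation we build a new table by Lemma \ref{l5}. At the end of the level, Lemma \ref{l5}(a) supplies the entries of the tables at level $j+1$. At level $J$ we use the second part of Lemma \ref{l2} instead, and obtain a table of the admissible kernel
\[
V=\Gamma\,\mathbf 1_{\{x_0\}}(s\Delta)^{-1}g\,\Gamma .
\]
There are $O(J\log q)$ operations in all. Each multiplies the error by at most $2^{(k+1)J}q^{O(1)}$. The final error is therefore at most
\[
2^{-q+O(J(J+\log q)\log q)}\le2^{-q/2}.
\]

It remains to extract $Gg(x_0)$. Since the coefficients of $\Gamma$ sum to $1$,
\begin{equation}\label{extract}
\sum_mV(x_0,m)=\frac{\gamma_0}{s}\,Gg(x_0),\qquad\gamma_0=\sum_{w\cdot m=0}\Gamma(m)=\frac1{2\pi}\int_{-\pi}^{\pi}\gamma(tw)\,dt .
\end{equation}
In $\Delta^{-1}=\sum_nK^n$, the terms with $n>q\sigma$ contribute at most $(q\sigma)^{O(1)}e^{-q}$ to the $\ell^1$ norm of $V(x_0,\cdot)$, because $\sigma\delta\ge1$. The other terms are supported on $(q\sigma)^{O(1)}$ points. The row $V(x_0,\cdot)$ has $\ell^2$ norm $O(2^{-q})$ outside $\cB(q^7)$. By Cauchy--Schwarz, its $\ell^1$ norm there is at most $(q\sigma)^{O(1)}2^{-q}$. So Lemma \ref{l5}(b) gives the left side of (\ref{extract}) with error $2^{-q/3}$.

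The same computation with $K=0$ and $g=1$ gives $\gamma_0/s$. Let $b_*=\max(1,\max|w\cdot\xi|)$. Then $\gamma(tw)\ge3/4$ for $|t|\le1/(\sigma b_*)$, and $\gamma\ge0$ everywhere. Hence $\gamma_0\ge1/(5\sigma b_*)$, and $\gamma_0/s\ge2^{-O(\Sigma)}$. As $|Gg|\le1/\delta$, the quotient of the two computed numbers is within $\varepsilon$ of $Gg(x_0)$.
\end{proof}

\subsection{Pre-arrival and arbitrary epoch distributions}\label{s35}

We now prove Theorem \ref{t1}. Call a positive number \emph{moderate} if the absolute value of its logarithm is bounded by an explicit polynomial in the parameters of that theorem.

Each required quantity is the long-run average of a function $f(Q_t,X_t)$, possibly divided by the arrival rate of batches or of customers. These two rates are moderate rational numbers, found exactly from the phase chain. The function $f(x,X)$ is one of
\[
\mathbf 1\{x=n\},\qquad\mathbf 1\{x\ge n\},\qquad x,
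\]
or one of these multiplied by $\mathbf 1\{X>0\}$, or $(x+X-N)^+$.

\medskip
\noindent\emph{Step 1: reduction to a finite buffer.} Suppose that $N=\infty$, so that no customer is lost. Take the phase chain stationary, and let $S_t$ be the net input in the $t$ slots before slot $0$. By Cramer's rule, the negative mean drift has moderate size, and the Poisson equation of the phase chain has a moderately bounded solution. So $S_t$ is its mean plus a martingale plus a remainder, where the martingale increments and the remainder are moderately bounded. The Azuma--Hoeffding bound gives a moderate $C_0$ with
\[
\Prob(S_t\ge x)\le C_0e^{-(x+t)/C_0}\qquad(x\ge0).
\]
The stationary queue length is $Q_0=\sup_{t\ge0}S_t$ \cite{Lo}. It therefore has an exponential tail bound with moderate constants.

Drive a stationary queue with finite buffer $N'$ by the same input. It lies below the original queue. The two agree at slot $0$ if the original queue is empty at some slot of $[-t_0,0]$ and $Q_t+X_t\le N'$ throughout $[-t_0,0)$. They thus differ with probability at most
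\[
\sum_{t>t_0}\Prob(S_t>0)+t_0\,\Prob(Q_0+X_0>N').
\]
Choosing first $t_0$ and then $N'$ moderately large makes the difference of the averages as small as required. For $f=x$ we also use Cauchy--Schwarz and the tail bound. We may now assume that $N$ is finite.

\medskip
\noindent\emph{Step 2: discounting.} Let $\Xi$ be the net input over a cycle. Then $\eta=\Prob(\Xi\ne0)$ is moderate. To see this, fix shortest paths from phase $0$ to each phase and back. Form the cycles made of two such paths, either meeting at a phase or joined by one listed transition. If all of these had net input zero, the net input of every transition would be a difference of potentials of its end phases, and $\Xi$ would vanish. So some cycle of length at most twice the number of phases has nonzero net input.

Let $\varphi$ be a real function on $\Z$ supported in $(-N,N)$, and let $z$ be a nonzero integer. The functions $\varphi$ and $\varphi(\cdot+2Nz)$ have disjoint supports, so the triangle inequality gives $\|\varphi-\varphi(\cdot+z)\|\ge\|\varphi\|/(2N)$. Hence
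\[
\bigl\langle\varphi-\E\varphi(\cdot+\Xi),\,\varphi\bigr\rangle=\tfrac12\,\E\|\varphi-\varphi(\cdot+\Xi)\|^2\ge\frac{\eta}{8N^2}\|\varphi\|^2 .
\]
The Green operator of the walk with steps $\Xi$, killed on leaving $(-N,N)$, therefore has norm at most $8N^2/\eta$. The mean exit time is at most the moderate number $C_1=8N^2\sqrt{2N}/\eta$.

The maps (\ref{queue}) are monotone. The paths started from $0$ and from $N$ have met by the time the accumulated net input leaves $(-N,N)$, and then so have all other paths. Let $\mathsf P$ be the transition matrix of the queue from one cycle to the next. It has a unique stationary law $\varpi$. Let $\hat f(x)$ be the expected sum of $f$ over a cycle started with $x$ customers. The coupling gives
\[
\Bigl|\varpi\hat f-\delta\sum_{i\ge0}(1-\delta)^i\,\mathsf P^i\hat f(0)\Bigr|\le2\delta C_1\sup|\hat f| .
\]
The required average is $\varpi\hat f$ divided by the mean cycle length. It thus suffices to compute the discounted sum, for a moderately small $\delta$.

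\medskip
\noindent\emph{Step 3: separating the boundary.} A cycle lasts more than $2\tau r$ slots with probability at most $2^{-r}$. We discard such cycles from $\mathsf P$ and $\hat f$. This changes the discounted sum by at most a moderate multiple of $r2^{-r}$, so a polynomially large $r$ suffices.

Put $T_1=2\tau rT$ and $\mathcal V=\{-T_1,\dots,T_1\}^k$. The \emph{count vector} of a cycle is the sum of the vectors presenting its batches minus the sum of those presenting its capacities. For a retained cycle, and for every segment of it, this vector lies in $\mathcal V$. Let $\nu$ be the law of the count vector, with discarded cycles assigned to $0$.

Say that a cycle is \emph{clipped} if the minimum or the positive part in (\ref{queue}) alters the queue length during it. A clipped retained cycle ends in the set
\[
\cS=\bigl(\{0,N\}+w\cdot\mathcal V\bigr)\cap[0,N].
\]
For a cycle started with $x$ customers, define
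\begin{align*}
K(x,v)&=(1-\delta)\,\Prob(\text{retained, not clipped, count vector }v),\\
B(x,y)&=(1-\delta)\,\Prob(\text{retained, clipped, ends at }y).
\end{align*}
Set these functions and $\hat f$ equal to zero for $x\notin[0,N]$. Then (\ref{dom}) holds.

Before its first clipping, the queue length is $x$ plus a partial net input. Afterwards it does not depend on $x$. Hence $K$ and $B$ are constant, and $\hat f$ is affine, on each interval into which $\Z$ is cut by the set
\[
\cC=\{0,n,N\}+w\cdot\mathcal V+\{0,1\}.
\]
This set has polynomial size. The values of $\nu$, $K$, $B$ and $\hat f$ are found in polynomial time by recursion over the slot number, the phase, the count vector and the queue length. The last of these takes values in $\{x,0,N\}+w\cdot\mathcal V$.

The discounted sum $U=\sum_i(K+B)^i\hat f$ satisfies
\begin{equation}\label{system}
U(x)=G\hat f(x)+\sum_{y\in\cS}\bigl(GB(\cdot,y)\bigr)(x)\,U(y),\qquad x\in\cS .
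\end{equation}
Since $B1\le(1-\delta)(1-K1)$, the matrix on the right is nonnegative with row sums at most $1-\delta$. The system therefore amplifies errors by only a moderate factor. Theorem \ref{t3} gives the entries of its matrix.

For $G\hat f$, write $\hat f(x)=g_0(x)+xg_1(x)$ with step functions $g_0$ and $g_1$. Let $G_t$ be the Green operator of $K_t(x,v)=K(x,v)(1+t\,w\cdot v)$. Expanding over paths gives
\[
G\hat f(x_0)=G(g_0+x_0g_1)(x_0)+\frac{d}{dt}\Big|_{t=0}G_tg_1(x_0).
\]
If $|t\,w\cdot v|\le\delta/2$ on $\mathcal V$, then $K_t$ satisfies (\ref{dom}) with $\delta/2$ in place of $\delta$, and the second derivative of $G_tg_1$ is moderately bounded. A difference quotient with moderately small $t$ thus gives the derivative from two applications of Theorem \ref{t3}. Solving (\ref{system}) yields $U(0)$ and proves Theorem \ref{t1}. \qed

\section{Special cases}\label{s4}

\begin{itemize}
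\item \emph{The $GI^X/Geo^Y/1$ queue of \cite{GBM}.} Suppose that the inter-arrival time is at most $a_{\max}$, and take the remaining inter-arrival time as the phase. Then we may take $\tau=a_{\max}$. A cycle without a service has positive net input and positive probability, so the assumption on cycles holds. For a fixed number of distinct arrival and service batch sizes, the running time is polynomial in the bit length, $a_{\max}$ and $\log(1/\varepsilon)$. The same is true with a finite buffer, for every value of $\rho$. For geometric inter-arrival times one phase suffices, and $\tau=1$.

\item \emph{The $GI^X/G^Y/1$ queue with an autonomous server.} Let the service epochs also form a renewal process with bounded spacings, running whether or not the queue is empty. Start both renewal processes together, and take the pair of remaining times as the phase. Under the assumptions of Section \ref{s2}, Theorem \ref{t1} applies. Here $\tau$ bounds the mean time until an arrival and a service next fall in the same slot.

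\item \emph{Gambler's ruin.} Let the payoff take the integer values $w_1,\dots,w_k$, not all zero, with positive rational probabilities $\nu(e_1),\dots,\nu(e_k)$. Apply Theorem \ref{t3} with
\[
K(x,e_l)=(1-\delta)\nu(e_l)\mathbf 1\{0<x<N\},\qquad g=\mathbf 1\{x\ge N\}.
\]
Then $Gg(x_0)$ differs from the probability of reaching $[N,\infty)$ before $(-\infty,0]$ by at most $\delta$ times the mean duration of the game. That mean is moderate, by Step 2 of Section \ref{s35}. For fixed $k$, the ruin probability can therefore be computed in time polynomial in the bit length and $\log(1/\varepsilon)$.

The same holds against an infinitely rich opponent. If the mean payoff is not positive, ruin is certain. Otherwise the exponential bound of Step 1 allows a moderate finite $N$.
\end{itemize}

\section{The continuous-time queue}\label{s5}

Let a finite irreducible continuous-time chain with rational rates drive the queue. Each transition carries an arriving batch, a serving capacity, or neither. Choose a rational rate at least as large as the total rate in every phase, and add transitions that do nothing until all phases have this total rate.

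The transition epochs then form a Poisson process independent of the embedded chain, and the embedded queue obeys (\ref{queue}). Its long-run distributions over slots and over arriving batches equal the arbitrary epoch and pre-arrival distributions of the original queue. So Theorem \ref{t1} holds in continuous time, with its assumptions and $\tau$ referring to the embedded chain. This covers the $GI^X/M^Y/1$ queue of fixed rank with phase-type inter-arrival times. For Poisson batch arrivals, $\tau=1$.

\section{An unrestricted number of batch sizes}\label{s6}

We prove Theorem \ref{t2} by reduction from counting the perfect matchings of a bipartite graph, which is \#P-hard \cite{Va}. The digit encoding is a standard one. Related hardness results for accumulated costs in Markov chains appear in \cite{HK}.

Let the two vertex classes be $\{0,\dots,r-1\}$ and $\{r,\dots,2r-1\}$. Suppose that there are $e\ge1$ edges and $m$ perfect matchings. Put $c=r+1$, and give the edge $\{i,i'\}$ the size $c^{2r}+c^i+c^{i'}$. In each slot a batch arrives whose size is that of a uniformly chosen edge. Let $b$ be the largest size, and set
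\[
n=rc^{2r}+\sum_{i<2r}c^i .
\]
Since $n<(r+1)c^{2r}$, a sum of sizes equal to $n$ has at most $r$ terms. No carries then occur in base $c$. So the sum has exactly $r$ terms, and the corresponding edges form a perfect matching.

Take $\mu=1/2$ and a constant capacity $y\ge4b$. The queue is stable. For $y=4b$, its increments have mean at most $-b$ and variance at most $16b^2$. Kingman's inequality \cite{Ki} bounds the stationary mean of a reflected random walk by the variance of its increments divided by twice their absolute mean. Hence $L\le8b$, and this remains true for larger $y$ by monotonicity. By Markov's inequality, the most recent service left the queue nonempty with probability at most $9b/y$.

Outside this event, the queue consists of the batches that have arrived since that service. Their number equals $i$ with probability $2^{-i-1}$. Therefore
\[
\Bigl|p_n-\frac{r!\,m}{2^{r+1}e^r}\Bigr|\le\frac{9b}y .
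\]
Choose $\varepsilon=2^{-r-4}e^{-r}$ and $y=9b/\varepsilon$, where $e$ is still the number of edges. All the data have polynomial length, and an approximation of $p_n$ within $\varepsilon$ determines $m$ by rounding. \qed

\section{Conclusion}\label{s7}

For a fixed number of distinct batch sizes, the steady state of the $GI^X/Geo^Y/1$ queue can be approximated at a cost polynomial in the number of digits of those sizes, however close the traffic intensity is to $1$. The cost is also polynomial in the longest inter-arrival time and in the number of digits required. For an unrestricted number of sizes no such algorithm exists unless every \#P function can be computed in polynomial time.

The result is a statement about complexity. The exponents grow with $k$, the constants are large, and the algorithm has not been implemented. The error bounds are absolute, and the boundary behaviour is that of (\ref{queue}). Whole-batch rejection and service clocks that stop at an empty queue are not covered. It remains open whether the polynomial dependence on $\tau$ can be replaced by a polynomial dependence on $\log\tau$.

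\begin{thebibliography}{99}
\bibitem{Bal} T. Ba{\l}aban. Regularity and decay of lattice Green's functions. \emph{Comm. Math. Phys.} 89, 1983.
\bibitem{Ba} A. I. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. \emph{Math. Oper. Res.} 19, 1994.
\bibitem{BH} M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.} 95, 2003.
\bibitem{BM} D. Bini and B. Meini. On the solution of a nonlinear matrix equation arising in queueing problems. \emph{SIAM J. Matrix Anal. Appl.} 17, 1996.
\bibitem{Du} A. Dukhovny. $GI^X/M^Y/1$ systems with resident server and generally distributed arrival and service groups. \emph{J. Appl. Math. Stochastic Anal.} 9, 1996.
\bibitem{EF} A. Economou and D. Fakinos. On the stationary distribution of the $GI^X/M^Y/1$ queueing system. \emph{Stochastic Anal. Appl.} 21, 2003.
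\bibitem{EWY} K. Etessami, D. Wojtczak and M. Yannakakis. Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems. \emph{Performance Evaluation} 67, 2010.
\bibitem{Go} R. W. Gosper. Exploiting regularities in large cellular spaces. \emph{Physica D} 10, 1984.
\bibitem{GBM} U. C. Gupta, F. P. Barbhuiya and A. Maity. A discrete-time $GI^X/Geo^Y/1$ queue with early arrival system. arXiv:1904.10192, 2019.
\bibitem{HK} C. Haase and S. Kiefer. The odds of staying on budget. \emph{Proc. ICALP}, 2015.
\bibitem{Ka} G. Katriel. Gambler's ruin probability -- a general formula. \emph{Statist. Probab. Lett.} 83, 2013. arXiv:1209.4203.
\bibitem{Ki} J. F. C. Kingman. Some inequalities for the queue $GI/G/1$. \emph{Biometrika} 49, 1962.
\bibitem{LR} G. Latouche and V. Ramaswami. A logarithmic reduction algorithm for quasi-birth-death processes. \emph{J. Appl. Probab.} 30, 1993.
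\bibitem{Le} H. W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.
\bibitem{Lo} R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58, 1962.
\bibitem{SEY} A. Stewart, K. Etessami and M. Yannakakis. Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. \emph{J. ACM} 62, 2015. arXiv:1302.3741.
\bibitem{Va} L. G. Valiant. The complexity of computing the permanent. \emph{Theoret. Comput. Sci.} 8, 1979.
\end{thebibliography}

\end{document}
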